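\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\RML}{\mathrm{RML}}
\newcommand{\NDCG}{\mathrm{NDCG}}
\newcommand{\AP}{\mathrm{AP}}

\begin{document}

\title{A Short Proof of the Perceptron Loss Bound\\ for Online Learning to Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chaudhuri and Tewari extended the perceptron to learning to rank and bounded its cumulative loss under Normalized Discounted Cumulative Gain (NDCG) and Average Precision (AP). Their proof combines a regret bound for online gradient descent, a self-bounding lemma for a listwise surrogate, and an optimization over the learning rate. We give a short, self-contained proof that needs none of the three. It is Novikoff's argument, with the number of mistakes replaced by the total weight of the documents that violate the margin. One explicit learning rate serves all comparators and horizons. The proof also removes the dependence of the bound on the number of documents per query. As a consequence, the listwise perceptron is minimax optimal on separable data up to a constant factor, a property that Chaudhuri and Tewari obtained only for a second, non-listwise algorithm.
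\end{abstract}

\section{Introduction}

In online learning to rank, a learner repeatedly orders the $m$ documents retrieved for a query and is then told how relevant each one was. Its orderings are scored by a listwise measure such as NDCG or AP. These measures are discontinuous in the document scores, so the learner usually updates on a convex surrogate.

For classification, the basic guarantee of this kind is the perceptron mistake bound of \citet{novikoff}. \citet{ct15} found a ranking analogue. They introduced the SLAM family of listwise surrogates, built a perceptron on it, and bounded the cumulative ranking loss in terms of the surrogate loss of any fixed linear ranker. This is their main theorem (their Theorem~6). The central step of its proof bounds the squared norm of each update by the current surrogate loss, at the cost of a factor $m$ and a ratio $v_{\max}$ of document weights.

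That step can be avoided. Both the ranking loss and the size of the update are directly controlled by the \emph{active weight}, the total weight of the documents that take part in the update. This observation leads to the following contributions.
\begin{itemize}
\item We prove a loss bound for the unmodified algorithm, valid for every learning rate, from one counting lemma and two telescoping sums (Theorem~\ref{thm:main}). The main theorem of \citet{ct15} follows at once (Corollary~\ref{cor:ct}).
\item A few more lines show that both $m$ and $v_{\max}$ can be replaced by $1$ in their bound (Theorem~\ref{thm:sharp}). The result matches their lower bound up to a constant factor and contains their bound for NDCG with a cut-off.
\end{itemize}

Section~\ref{sec:def} fixes notation, and Section~\ref{sec:class} recalls the classical argument. Sections~\ref{sec:slam} and~\ref{sec:alg} contain the proof of the main theorem. Section~\ref{sec:minimax} sharpens the constant, and Section~\ref{sec:related} discusses earlier work.

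\section{Problem Definition}\label{sec:def}

A query is a matrix $X\in\mathbb{R}^{m\times d}$ whose rows $x_1,\dots,x_m$ represent documents. All norms are Euclidean, and $R_X>0$ is a bound on every $\|x_i\|$. The supervision is a vector $R\in\{0,\dots,n\}^m$ of relevance grades. A parameter $w\in\mathbb{R}^d$ ranks the documents in decreasing order of the scores $s=Xw$, with ties broken arbitrarily. Let $p_i$ be the position of document $i$ in this ranking.

Let $G(g)=2^g-1$. For a cut-off $1\le k\le m$, let $D_k(p)=1/\log_2(p+1)$ if $p\le k$, and $D_k(p)=0$ otherwise. The performance measures are
\[
\NDCG_k(s,R)=\frac1{Z_k}\sum_{i=1}^m G(R_i)D_k(p_i),
\qquad
\AP(s,R)=\frac1r\sum_{i:R_i=1}\frac{|\{j:R_j=1,\ p_j\le p_i\}|}{p_i}.
\]
Here $Z_k$ is the largest possible value of the first sum, attained by ranking in decreasing order of grade. Plain NDCG is the case $k=m$. AP applies to binary $R$, and $r$ is the number of relevant documents.

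We fix one of these measures and write $\RML(s,R)$, the \emph{ranking measure loss}, for one minus its value. If $R=0$, every ranking is correct and the loss is taken to be $0$. List lengths may vary between queries, in which case $m$ in the bounds is the largest length.

\section{Perceptron for Classification}\label{sec:class}

We recall the pattern that our proof will follow \citep{novikoff,mohri}. Suppose that the classification perceptron, with unit step and instances of norm at most $R_X$, makes $N$ mistakes. Each mistake adds at most $R_X^2$ to the squared norm of its parameter. It also adds at least one, minus the hinge loss of a comparator $w$, to the inner product of the parameter with $w$. If these hinge losses sum to $L$, Cauchy--Schwarz gives $N-L\le R_X\|w\|\sqrt N$.

One finishes with an elementary implication. For $x,L,b\ge0$,
\begin{equation}\label{eq:quad}
x\le L+b\sqrt x\quad\Longrightarrow\quad x\le L+b\sqrt L+b^2 .
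\end{equation}
Indeed, $\sqrt x(\sqrt x-b)\le L$ forces $\sqrt x\le\sqrt L+b$, which we substitute into the hypothesis.

\section{The SLAM Family of Listwise Surrogates}\label{sec:slam}

For non-negative weights $v_1,\dots,v_m$, the surrogate of \citet{ct15} is
\[
\phi^v(s,R)=\sum_{i=1}^m v_i\,c_i(s),
\qquad
c_i(s)=\max\bigl(\{0\}\cup\{1+s_j-s_i: R_j<R_i\}\bigr).
\]

\subsection{Weight Vectors}

Let $R\ne0$, and number the documents so that $R_1\ge\dots\ge R_m$. Any order within a grade is allowed. The weights are
\[
v_i=\frac{G(R_i)D_k(i)}{Z_k}\quad\text{for }\NDCG_k,
\qquad\qquad
v_i=\frac{R_i}{r}\quad\text{for }\AP .
\]
In both cases they sum to $1$.

\subsection{Upper Bound on the Ranking Loss}

\begin{lem}\label{lem:count}
For every $s$ and every $R\neq0$, we have $\displaystyle \RML(s,R)\le\sum_{i:\,c_i(s)\ge1}v_i$.
\end{lem}

\begin{proof}
Call document $i$ \emph{safe} if $c_i(s)<1$, that is, if it strictly outscores every document of lower grade. We must show that the measure is at least the total weight of the safe documents. All terms of the measure are non-negative, so it suffices to show that the safe documents of each grade contribute at least their total weight.

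Suppose that $q$ safe documents have grade $g$, and that $h$ documents have higher grade. A safe document of grade $g$ strictly outscores all documents of lower grade, and hence also all unsafe documents of grade $g$. So the $j$th of these $q$ documents in the ranking has position at most $h+j$.

For $\NDCG_k$, they therefore contribute at least $\sum_{j=1}^q G(g)D_k(h+j)/Z_k$, which is the sum of the $q$ largest weights in grade $g$. For AP, only $g=1$ carries weight, and then $h=0$. The $q$ documents fill the first $q$ positions and contribute $q/r$, which is their total weight.
\end{proof}

\section{Perceptron for Learning to Rank}\label{sec:alg}

Algorithm~\ref{alg} is Algorithm~2 of \citet{ct15}, with the update written in terms of the rows $x_{t,i}$ of $X_t$. In round $t$, the weight vector $v_t$ and the functions $c_i$ are those of $R_t$.

\begin{algorithm}[ht]
\caption{The listwise perceptron of \citet{ct15}}\label{alg}
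\begin{tabbing}
\quad\=\quad\=\kill
Fix $\eta>0$ and set $w_1=0$. For $t=1,\dots,T$:\\
\>Rank by $s_t=X_tw_t$, observe $R_t$, and incur $\ell_t=\RML(s_t,R_t)$.\\
\>Let $I_t=\{i:c_i(s_t)>0\}$ if $\ell_t>0$, and $I_t=\emptyset$ otherwise.\\
\>For $i\in I_t$, let $j(i)$ be a highest-scoring document among those of lower grade than $i$.\\
\>Set $z_t=\sum_{i\in I_t}v_{t,i}\,(x_{t,j(i)}-x_{t,i})$ and $w_{t+1}=w_t-\eta z_t$.
\end{tabbing}
\end{algorithm}

As in their paper, a comparator $w$ is charged only on mistake rounds:
\[
f_t(w)=\begin{cases}\phi^{v_t}(X_tw,R_t)&\text{if }\ell_t>0,\\ 0&\text{if }\ell_t=0,\end{cases}
\qquad\qquad
L(w)=\sum_{t=1}^T f_t(w).
\]

\subsection{Bound on Cumulative Loss}

\begin{thm}\label{thm:main}
Run Algorithm~\ref{alg} on any sequence with any $\eta>0$, and let $K=4R_X^2+2/\eta$. Then, for all $w\in\mathbb{R}^d$,
\[
\sum_{t=1}^T\ell_t\;\le\;L(w)+\|w\|\sqrt{K\,L(w)}+K\|w\|^2 .
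\]
\end{thm}

\begin{proof}
Let $a_t=\sum_{i\in I_t}v_{t,i}\le1$ be the active weight, and let $A=\sum_t a_t$. Lemma~\ref{lem:count} gives $\ell_t\le a_t$, so it suffices to bound $A$. By the definitions of $z_t$ and $f_t$,
\begin{equation}\label{eq:key}
a_t+z_t\cdot w=\sum_{i\in I_t}v_{t,i}\,\bigl(1+x_{t,j(i)}\cdot w-x_{t,i}\cdot w\bigr)\le f_t(w),
\quad\text{with equality at }w=w_t .
\end{equation}
In particular, $-z_t\cdot w_t\le a_t$. The triangle inequality gives $\|z_t\|^2\le(2R_Xa_t)^2\le4R_X^2a_t$. Summing over the updates,
\begin{align}
w\cdot w_{T+1}&=-\eta\sum_t z_t\cdot w\;\ge\;\eta\,\bigl(A-L(w)\bigr),\label{eq:lower}\\
\|w_{T+1}\|^2&=\sum_t\bigl(\eta^2\|z_t\|^2-2\eta\,z_t\cdot w_t\bigr)\;\le\;\eta^2KA.\label{eq:upper}
\end{align}
By Cauchy--Schwarz, $A\le L(w)+\|w\|\sqrt{KA}$. Now apply~\eqref{eq:quad}.
\end{proof}

Let $v_{\max}\ge1$ bound the ratio of any two positive weights belonging to the same round.

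\begin{cor}[Theorem~6 of \citealp{ct15}]\label{cor:ct}
Take $\eta=1/(2R_X^2)$, or any larger value. Then, for every sequence and all $w\in\mathbb{R}^d$,
\[
\sum_{t=1}^T\RML(X_tw_t,R_t)\;\le\;\sum_{t=1}^Tf_t(w)+\sqrt{4\|w\|^2mR_X^2}\,\sqrt{\sum_{t=1}^Tf_t(w)}+4\|w\|^2mR_X^2v_{\max}.
\]
In particular, if $f_t(w)=0$ for all $t$, the cumulative loss is at most $4\|w\|^2mR_X^2v_{\max}$.
\end{cor}

\begin{proof}
If $m=1$, there is no loss. Otherwise $K\le8R_X^2\le4mR_X^2\le4mR_X^2v_{\max}$.
\end{proof}

This completes the proof of the main theorem. Nothing below is needed for it.

\subsection{Discussion of the Bound}

{\bf Comparison with the original proof}: \citet{ct15} show that the surrogate dominates the ranking loss (their Theorem~4), invoke the regret bound of online gradient descent, and prove the self-bounding inequality $\|z_t\|^2\le4mR_X^2v_{\max}f_t(w_t)$ (their Lemma~5). They then optimize over $\eta$ and apply~\eqref{eq:quad}. Lemma~\ref{lem:count} does the work of the first step, treating AP, NDCG and $\NDCG_k$ together. The two sums~\eqref{eq:lower} and~\eqref{eq:upper} are about as long as a proof of the regret bound alone. The self-bounding lemma is replaced by the triangle inequality, and the optimization disappears.

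\medskip\noindent
{\bf Why the active weight helps}: The surrogate itself cannot control the update without a factor of order $m$. Consider AP at the parameter $(0,1)$. Put one irrelevant document at $(0,0)$, one relevant document at $(1,0)$, and $m-2$ relevant documents at $(1,1-\epsilon)$, where $0<\epsilon<1$. If the tie is broken wrongly, then $\|z_t\|\ge1$ with $R_X^2=2$, while the surrogate is at most $1/(m-1)+\epsilon$. A document that barely violates the margin adds almost nothing to the surrogate, but it enters the update with its full weight. The quantity $a_t$ counts it in full.

\medskip\noindent
{\bf Strength of the statement}: The original theorem is stated for an optimized $\eta$. The optimizing value depends on the comparator and on the losses of the run, and the run in turn depends on $\eta$. Corollary~\ref{cor:ct} avoids this circularity, since its rate is fixed in advance. Also, the original calculation produces a factor $v_{\max}$ under the first square root, which the printed statement omits. We have proved the stronger, printed form.

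\medskip\noindent
{\bf Role of the learning rate}: Some lower bound on $\eta$ is necessary in Corollary~\ref{cor:ct}. Under AP, repeat a single query with relevant documents $x_1=(2,1)$, $x_2=(-1,0)$ and irrelevant document $x_3=(0,0)$, breaking ties in the order $1,3,2$. The comparator $(-1,3)$ has zero surrogate loss. While $\theta_t=(t-1)\eta/2<1/3$, induction gives $w_t=(\theta_t,\theta_t)$ and $s_t=(3\theta_t,-\theta_t,0)$, so $\ell_t=1/6$. For $T\ge2/(3\eta)$ the cumulative loss is thus at least $1/(9\eta)$.

\section{Minimax Bound on Cumulative Loss}\label{sec:minimax}

In~\eqref{eq:upper} we discarded the term $f_t(w_t)$ supplied by~\eqref{eq:key}. Keeping it improves the constant.

\begin{thm}\label{thm:sharp}
If $\eta\ge1/(2R_X^2)$, then Theorem~\ref{thm:main} holds with $K=4R_X^2$.
\end{thm}

\begin{proof}
Let $M=\sum_t\ell_t\le A$. We may assume $M>0$. Lemma~\ref{lem:count} gives $\ell_t\le f_t(w_t)$, so $-z_t\cdot w_t\le a_t-\ell_t$ by~\eqref{eq:key}. The identity in~\eqref{eq:upper} now yields
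\[
\frac{\|w_{T+1}\|^2}{\eta^2}\le4R_X^2A+\frac2\eta(A-M)\le4R_X^2(2A-M)\le4R_X^2\,\frac{A^2}{M},
\]
where the last step is $(A-M)^2\ge0$. With~\eqref{eq:lower}, we get $A\le L(w)+2R_X\|w\|A/\sqrt M$. Multiplying by $M/A\le1$ gives $M\le L(w)+2R_X\|w\|\sqrt M$, and~\eqref{eq:quad} applies.
\end{proof}

For $\NDCG_k$, this implies Theorem~8 of \citet{ct15}, which is the same bound with $K=4kR_X^2v_{\max}$.

\begin{cor}\label{cor:margin}
Suppose that a unit vector $w_\star$ satisfies $w_\star\cdot(x_{t,i}-x_{t,j})\ge\gamma>0$ whenever $R_{t,i}>R_{t,j}$. If $\eta\ge1/(2R_X^2)$, the cumulative loss of Algorithm~\ref{alg} is at most $4R_X^2/\gamma^2$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:sharp} to $w=w_\star/\gamma$, for which $L(w)=0$.
\end{proof}

For $m\ge2$ and $d\ge R_X^2/\gamma^2$, Theorem~9 of \citet{ct15} shows that every deterministic algorithm incurs NDCG or AP loss $\Omega(\lfloor R_X^2/\gamma^2\rfloor)$ on some binary-graded sequence with margin $\gamma$. Algorithm~\ref{alg} is therefore minimax optimal up to a constant factor in that setting. The bound in Corollary~\ref{cor:margin} is exactly the one they prove for their second, non-listwise perceptron.

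\section{Related Work on Perceptron Bounds}\label{sec:related}

The closest work is \citet{ct15}, to whom the surrogates, the weights, the algorithm and the statement of Corollary~\ref{cor:ct} are due. Lemma~\ref{lem:count} is a form of their Theorem~4. The idea of charging the loss to documents outscored by a less relevant one is already in their proof of that theorem. Their earlier paper \citep{ct14} uses different weights, but it follows the same route through regret and self-bounding and has the same factor $mv_{\max}$. We know of no other proof of the theorem, and of no earlier NDCG or AP bound for this algorithm that is free of $m$.

The two sums in our proof are those of \citet{novikoff}. A term like $2/\eta$ is familiar from the perceptron with margin \citep{duda,krauth,li}. Direct proofs of hinge-loss mistake bounds for non-separable classification appear in \citet{mohri} and \citet{wang}, and \citet{rachkovskij} give such bounds for multiclass perceptrons with margin. Running the classical argument on a real-valued quantity also has a precedent: \citet{crammer} do so for category ranking, with updates scaled by the ranking loss. The Predtron algorithm of \citet{jain} gives ranking loss bounds for a different update.

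Our contribution is to identify the active weight as the quantity for which the classical argument applies to the SLAM update, together with the sharpening in Theorem~\ref{thm:sharp}.

\section{Conclusion}

The listwise perceptron can be analyzed in the same way as the classification perceptron once each round is counted by its active weight. This gives a short proof of the loss bound of \citet{ct15} with an explicit learning rate. It also shows that the dependence on list length in that bound came from the analysis and not from the algorithm.

\end{document}
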